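# A Prime-Power Law for Distribution-Free Stable Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step semi-supervised methods first cluster the unlabeled data and then use the labels to interpret the clusters. The multiclass analysis of Maximov, Amini and Harchaoui assumes that the first step is stable, with one constant for all distributions. We determine when such a clustering algorithm exists. Suppose it must be stable on every distribution on the unit ball of $\mathbb R^d$, and must recover $K$ well-separated classes whenever they are present. We prove that the least number of clusters it needs is $K$ or $K+1$. The extra cluster is never needed on the line. It is needed in the plane exactly when $K$ is a power of two, in finite dimension $d\ge3$ exactly when $K$ is a prime power, and in Hilbert space for every $K\ge2$. The lower bounds apply to all algorithms and do not decay with the sample size. With the extra cluster, any clustering method can be made stable at the optimal rate, with dimension-free constants.

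## 1. Introduction

In semi-supervised learning, a learner receives a small labeled sample $S_\ell$ of size $n$ and a large unlabeled sample $S_u$ of size $u$, whose inputs follow the same unknown distribution $P$. Under the cluster assumption, a natural strategy is to partition the input space using $S_u$, and to spend the labels on finding which classes occupy which clusters (Rigollet, 2007).

Maximov, Amini and Harchaoui (2018) analyzed a method of this kind for $K$ classes. Their bound is conditional on the first step. The clusters must each contain few classes, and the algorithm must be stable: one observation has little influence on its output, and the output converges at a rate that does not depend on $P$. They do not establish that both requirements can be met.

The question matters beyond this application. A basic aim of the statistical theory of clustering is an output that is reproducible from one sample to the next (von Luxburg, 2010). The usual algorithms achieve this on some distributions and fail on others (Ben-David, von Luxburg, & Pál, 2006). Is this a defect of those algorithms, or of clustering itself?

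Our main result, Theorem 6, answers this for every $K$ and every dimension. An algorithm that is stable on all distributions and recovers $K$ well-separated classes always exists if it may use $K+1$ clusters. With $K$ clusters, it exists on the line for all $K$, in the plane if and only if $K$ is not a power of two, and in finite dimension $d\ge3$ if and only if $K$ is not a prime power. In Hilbert space it never exists. In $\mathbb R^3$, for instance, six or ten classes need no extra cluster, while seven, eight or nine do.

Section 2 sets out the framework and a stabilization algorithm. Section 3 states the results, and Section 4 compares them with earlier work. The tools and proofs are in the two appendices.

**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $K\ge 2$, $G$ | Number of classes, maximal number of clusters |
| $[K]$, $\mathfrak S_K$ | The set $\{1,\dots,K\}$ and its permutation group |
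| $D_P$, $\Delta_P$ | Labeled distance and minimal matching distance (Eq. 1) |
| $\mathrm{TV}$ | Total variation distance |
| $\mathcal A_Z$, $\mathcal A^\star_P$ | Clustering found on a sample $Z$, limit clustering under $P$ |
| $\mathcal X_d$ | Closed unit ball of $\mathbb R^d$, or of $\ell_2$ if $d=\infty$ |
| $\mathcal S_d$, $y_P$ | Well-separated distributions, and the classes of $P\in\mathcal S_d$ |
| $G^*(K,d)$ | Least number of clusters allowing stable recovery |

## 2. Stable clustering of multiclass data

### 2.1 Clusterings and stability

Each point $x$ to be clustered carries an independent uniform mark $\tau\in[0,1)$, a standard tie-breaking device (Devroye, Györfi, & Lugosi, 1996). Marks allow an atom of $P$ to change cluster gradually. For bounded densities they can be removed without changing our answer (Section 3.3).

A *$G$-clustering* of a space $\mathcal X$ is a measurable map $c:\mathcal X\times[0,1)\to\{0,1,2,\dots\}$ taking at most $G$ values. It is *unmarked* if it ignores $\tau$. We set

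$$D_P(c,c')=\mathbb P_{x\sim P,\,\tau}\big[c(x,\tau)\ne c'(x,\tau)\big],\qquad \Delta_P(c,c')=\min_\pi D_P(c,\pi c'),\tag{1}$$

where $\pi$ ranges over permutations of the labels. Both are pseudometrics, and both change by at most $\mathrm{TV}(P,P')$ when $P$ is replaced by $P'$.

An *algorithm with $G$ clusters* maps each finite sample $Z$ to a $G$-clustering $\mathcal A_Z$. We assume that the event that two points share a cluster is jointly measurable in the points and in $Z$.

**Definition 1.** An algorithm with $G$ clusters is *stable with constant $L$* if for every distribution $P$ there is a $G$-clustering $\mathcal A^\star_P$ such that, for all $u\ge1$,

$$\Delta_P(\mathcal A_Z,\mathcal A_{Z'})\le \frac Lu\quad\text{whenever } Z,Z'\in\mathcal X^u \text{ differ in one observation},\tag{2}$$

$$\mathbb E_{Z\sim P^u}\,\Delta_P(\mathcal A_Z,\mathcal A_P^\star)\le \frac L{\sqrt u}.\tag{3}$$

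Condition (2) is the bounded difference property of Maximov et al. (2018). They require (3) with $L/u$ on the right. Proposition 2 shows that this faster rate is incompatible with recovering the classes.

### 2.2 Recovery objective

Fix $\alpha\in(0,1/K]$ and $r\in(0,r_0(K)]$. The positive constant $r_0(K)$ only ensures that the configurations used in the lower bounds fit in the unit ball.

Let $\mathcal S_d$ be the set of distributions on $\mathcal X_d$ supported on $K$ balls of radius $r$, each of mass at least $\alpha$, whose centers lie in $\mathcal X_d$ and are pairwise at least $10r$ apart. For $P\in\mathcal S_d$, let $y_P$ be the Voronoi partition of the centers. On the support of $P$ it does not depend on the choice of centers, since two points share a class exactly when their distance is at most $2r$.

We define $G^*(K,d)$ as the least $G$ such that, for every $\varepsilon>0$, some stable algorithm with $G$ clusters satisfies

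$$\Delta_P(\mathcal A^\star_P,y_P)\le\varepsilon\quad\text{for all }P\in\mathcal S_d.$$

Outside $\mathcal S_d$ the algorithm may return anything, provided it does so stably. Clearly $G^*(K,d)\ge K$.

### 2.3 Stabilization with one extra cluster

Algorithm 1 wraps an arbitrary base method $\mathcal B$. It keeps the points that $\mathcal B$ groups consistently and gradually sends the others to an extra cluster, labeled $0$.

> **Algorithm 1: Stabilized clustering**
>
> **Input:** A sample $Z$ with empirical distribution $Q$; a method $\mathcal B$ mapping $m$ points to an unmarked $K$-clustering; a mass level $\alpha\in(0,1/K]$.
>
> **Stage 1:** With $\psi(t)=(1-t)(1-4K^2t)$, define
> $$\rho_Q(x,x')=\mathbb P_{V\sim Q^m}\big[\mathcal B_V(x)\ne\mathcal B_V(x')\big],\qquad \phi_Q(x)=\int\psi(\rho_Q(x,z))\,dQ(z).$$
>
> **Stage 2:** Group the points of $\{\phi_Q>0\}$ by the relation $\rho_Q<1/4$. Set $\omega_Q(x)=\min\{1,\max\{0,\phi_Q(x)/\alpha\}\}$.
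>
> **Output:** The clustering $c_Q$ that sends $(x,\tau)$ to the group of $x$ if $\tau<\omega_Q(x)$, and to cluster $0$ otherwise.

Co-occurrence frequencies such as $1-\rho_Q$ come from evidence accumulation (Fred & Jain, 2005). Henelius, Puolamäki, Boström and Papapetrou (2016) bootstrap them to separate core points from weak points. What we add is the score $\phi_Q$, which forces the relation in Stage 2 to be an equivalence relation with at most $K$ groups, whatever the data.

## 3. Theoretical study

### 3.1 The attainable rate

We first justify the rate in (3).

**Proposition 2.** *Let $\mathcal A$ be an algorithm with any number of clusters and with limit clusterings $\mathcal A^\star_P$. Put $\varepsilon_u=\sup_P\mathbb E_{Z\sim P^u}\Delta_P(\mathcal A_Z,\mathcal A^\star_P)$. For any distributions $P_1,\dots,P_k$ with average $\bar P$,*

$$\Delta_{P_i}(\mathcal A^\star_{P_i},\mathcal A^\star_{\bar P})\le20k\sqrt u\,\varepsilon_u\quad\text{for all } i.$$

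*If $\Delta_P(\mathcal A^\star_P,y_P)\le1/(20K)$ on $\mathcal S_d$, then $\varepsilon_u\ge1/(600K\sqrt u)$ for all $u$.*

See Appendix B.1 for the proof. A uniform rate $L/u$ therefore forces a single clustering to serve as the limit for any finite set of distributions.

### 3.2 Existence of stable algorithms

The next two theorems hold on any input space and for clusters of any shape.

**Theorem 3.** *For every base method $\mathcal B$, Algorithm 1 uses at most $K+1$ clusters and is stable with $L=13K^2m/\alpha$. For every $P$, and every partition $y$ of $\mathcal X$ into $K$ classes of mass at least $\alpha$,*

$$\Delta_P(\mathcal A^\star_P,y)\le\frac{11K^2}{\alpha}\;\mathbb E_{V\sim P^m}\,\Delta_P(\mathcal B_V,y).$$

**Theorem 4.** *Suppose $K$ is not a prime power. Let $\mathcal B$ map samples of size $m$ into a finite set of unmarked $K$-clusterings. Let $\mathcal P$ be a family of distributions, each with a partition $y_P$ into $K$ classes of mass at least $\alpha$, such that $\mathbb E_{V\sim P^m}\Delta_P(\mathcal B_V,y_P)\le\varepsilon$, where $0<\varepsilon\le\alpha/24$. Then some stable algorithm with $K$ clusters satisfies $\Delta_P(\mathcal A^\star_P,y_P)\le11\varepsilon$ for all $P\in\mathcal P$.*

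The proofs are in Appendices B.2 and B.4. In both theorems stability holds for all distributions, including those on which $\mathcal B$ fails.

As the cluster structure fades, a stable algorithm must dissolve its clusters continuously, without relying on their names. A spare label makes this easy. Without one, the algorithm must first empty a cluster, which requires breaking the symmetry among the $K$ clusters. Theorem 4 does so using the fact that $\binom K1,\dots,\binom K{K-1}$ have no common divisor.

### 3.3 The exact number of clusters

We call the pair $(K,d)$ *obstructed* in the following three cases:

- $d=2$ and $K$ is a power of two;
- $3\le d<\infty$ and $K$ is a prime power;
- $d=\infty$.

An algorithm is *accurate at size $u$* if $\mathbb E_{Z\sim P^u}\Delta_P(\mathcal A_Z,y_P)\le1/(48K)$ for all $P\in\mathcal S_d$.

**Theorem 5.** *Let $(K,d)$ be obstructed, and let $\mathcal A$ be any algorithm with $K$ clusters.*

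*(a) If $\mathcal A$ is accurate at size $u$, there is a distribution $P$ such that independent samples $Z,Z'\sim P^u$ satisfy*

$$\mathbb E\,\Delta_P(\mathcal A_Z,\mathcal A_{Z'})>\frac1{48K}.$$

*(b) If $\mathcal A$ is accurate at infinitely many sizes, then (2) fails for every $L$.*

*Moreover, for every $K\ge2$ and every $u$, statement (a) holds in all sufficiently large finite dimensions.*

The proof is in Appendix B.5. Each of (2) and (3) is thus impossible on its own, and no slower uniform rate can rescue (3). We now reach the main result.

**Theorem 6.** *For all $K\ge2$ and $1\le d\le\infty$,*

$$G^*(K,d)=\begin{cases}K+1&\text{if }(K,d)\text{ is obstructed},\\ K&\text{otherwise.}\end{cases}$$

*For $d<\infty$, the same formula holds for unmarked clusterings if stability and recovery are required only for distributions whose density, relative to the uniform distribution on $\mathcal X_d$, is at most a fixed $\beta\ge r^{-d}$.*

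The proof is in Appendix B.6. With $K+1$ clusters, it gives $L=O\big(K^2\alpha^{-2}\log\frac K{\alpha\varepsilon}\big)$ in every dimension. With $K$ clusters and $\varepsilon\le 1/(96K)$, the last sentence of Theorem 5 forces $L\to\infty$ as $d\to\infty$. Dimension-free stability therefore needs the extra cluster for every $K$.

### 3.4 Consequences for semi-supervised classification

Maximov et al. (2018) allow each cluster to contain $\kappa$ predominant classes. Call a clustering *$\kappa$-bounded at level $\eta$* if the points whose class is not among the $\kappa$ heaviest classes of their cluster have total mass at most $\eta$. Without stability, $\lceil K/\kappa\rceil$ clusters suffice for this. With dimension-free stability, almost all of the saving disappears.

**Theorem 7.** *There is $\eta=\eta(K)>0$ with the following property. Suppose a stable algorithm with $G$ clusters has limit clusterings that are $\kappa$-bounded at level $\eta$ for all $P\in\mathcal S_\infty$. Then $G\ge p_1+\dots+p_b$ for any primes $p_j>\kappa$, not necessarily distinct, whose sum is at most $K$. In particular $G>K-2\kappa$, and $G\ge K$ whenever $K\ge8\kappa^2$.*

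The proof is in Appendix B.7. Finally, we record the routine consequences of stability for the second step. Let $\Delta_n$ be the minimal matching distance measured on $S_\ell$.

**Corollary 8.** *Let $\mathcal A$ be a stable algorithm from Theorem 3, 4 or 6, with $G\le K+1$ clusters. For every distribution, with probability at least $1-\delta$,*

$$\Delta_n(\mathcal A_{S_u},\mathcal A^\star_P)\le\frac L{\sqrt u}+L\sqrt{\frac{\log(2/\delta)}{2u}}+\sqrt{\frac{\log(2/\delta)}{2n}}.$$

*Suppose also that the labels are given by a partition $y$ with $\Delta_P(\mathcal A^\star_P,y)\le\varepsilon$. Then giving each cluster the label of its first labeled example has expected risk at most $2\varepsilon+2L/\sqrt u+G/n$.*

**Proof.** For the first claim, apply McDiarmid's inequality to $\Delta_P(\mathcal A_{S_u},\mathcal A^\star_P)$, using (2) and (3). Then fix an optimal permutation and apply Hoeffding's inequality on $S_\ell$.

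For the second, condition on $S_u$. Let cluster $j$ have mass $q_j>0$, of which $e_j$ lies outside its heaviest class. It has no labeled example with probability $(1-q_j)^n$, and two independent points in it have different labels with probability at most $2e_j/q_j$. The risk is thus at most $\sum_j\big(q_j(1-q_j)^n+2e_j\big)\le G/n+2\Delta_P(\mathcal A_{S_u},y)$. Now use (3). $\square$

The first bound has the same order as Lemma 1 of Maximov et al. (2018), which is the only place where their analysis uses stability.

## 4. Related works and discussion

The statistical literature has mainly studied the stability of given algorithms. Ben-David et al. (2006) showed that exact minimizers of an objective are asymptotically stable when the population minimizer is unique, and that symmetries cause instability. Rakhlin and Caponnetto (2006) proved that $k$-means tolerates changes to $o(\sqrt u)$ observations even without uniqueness. Closest to our question, Ben-David and von Luxburg (2008) showed that the stability of objective minimizers admits no distribution-free finite-sample guarantee. Theorems 5 and 6 concern all algorithms and involve no objective. Table 2 gives the comparison.

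**Table 2: Guarantees on clustering stability**

| Algorithms | Distributions | Conclusion | Reference |
|---|---|---|---|
| Objective minimizers | One fixed | Stable if the minimizer is unique | Ben-David et al. (2006) |
| $k$-means | One fixed | Stable under $o(\sqrt u)$ changes | Rakhlin & Caponnetto (2006) |
| Objective minimizers | All | No uniform guarantee | Ben-David & von Luxburg (2008) |
| All, with $K$ clusters | All | Stable recovery possible iff $(K,d)$ is not obstructed | Theorem 6 |
| Any base method, with $K+1$ clusters | All | Stable at the optimal rate in $u$ | Theorem 3, Proposition 2 |

Earlier impossibility theorems for clustering are axiomatic (Kleinberg, 2002) or concern perturbations of the distances (Ackerman & Moore, 2016). Topological obstructions to continuous choice go back to Chichilnisky (1980), and now play a central role in the study of replicable learning (Chase, Moran, & Yehudayoff, 2023; Blondal, Hatami, Hatami, Lalov, & Tretiak, 2026).

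On the positive side, bagging stabilizes any method with bounded real outputs (Soloff, Barber, & Willett, 2024), but partitions with unnamed clusters cannot simply be averaged. Replicable clustering (Esfandiari, Karbasi, Mirrokni, Velegkas, & Zhou, 2023) makes two runs agree by giving them a shared random seed. Its output depends on the seed, so it does not provide a limit determined by $P$.

The prime-power phenomenon itself comes from topological combinatorics (Özaydin, 1987). Our finite-dimensional lower bounds rely on the results of Fuks (1970) and Blagojević and Ziegler (2014) on configuration spaces. The self-map in the proof of Theorem 4 adapts the mapping-degree method of Avvakumov and Karasev (2021) and Avvakumov and Kudrya (2021). The latter construct nowhere-zero equivariant maps when $K$ is neither a prime power nor twice one. We show that clustering needs less, namely a contraction of the zero section in a Thom space. This weaker requirement is what lets us cover $K=6,10,14,\dots$ in every finite dimension, and odd prime powers in the plane.

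The results have three limits. The lower bounds concern stability that is uniform over distributions; they do not bound classification risk or exclude guarantees whose constants depend on $P$. Algorithm 1 uses the exact bootstrap, with $u^m$ resamples, and we make no claim about efficiency. Theorem 4 is an existence result with no explicit constant.

## 5. Conclusion

We determined exactly when a clustering algorithm can be stable on all distributions and still recover $K$ well-separated classes. One extra cluster always suffices, and it can be added to any base method. Whether it is necessary depends on the dimension and on the prime factorization of $K$. For two-step semi-supervised learning, the stability hypothesis can thus be met by construction, once its rate is set to $1/\sqrt u$. An efficient algorithm with $K$ clusters in the unobstructed cases remains to be found.

## Appendix A. Mathematical tools

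**(T1) Plug-in statistics.** Let $V(Q)=\int h\,dQ^s$, where $h$ takes values in an interval of length $R$. Let $\hat P$ be the empirical distribution of $u$ independent draws from $P$. Changing one observation changes $V(\hat P)$ by at most $Rs/u$, and

$$\mathbb E\,(V(\hat P)-V(P))^2\le R^2s^2/u.$$

Indeed, a resample uses a given observation with probability at most $s/u$. The Efron–Stein inequality then bounds the variance by $R^2s^2/(4u)$. A resample repeats an index with probability at most $\min\{1,s^2/(2u)\}\le s/\sqrt{2u}$, so the squared bias is at most $R^2s^2/(2u)$.

**(T2) Simultaneous coupling** (Angel & Spinka, 2019). For any finite set of distributions there are jointly defined variables $x_P\sim P$ with $\mathbb P[x_P\ne x_{P'}]\le2\,\mathrm{TV}(P,P')$ for all pairs.

**(T3) Binomial coefficients** (Ram, 1909). The greatest common divisor of $\binom K1,\dots,\binom K{K-1}$ is $p$ if $K$ is a power of the prime $p$, and $1$ otherwise.

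Let $F(\mathbb R^d,K)$ be the space of $K$-tuples of distinct points, and let $W=\{w\in\mathbb R^K:\sum_kw_k=0\}$. The group $\mathfrak S_K$ acts on both by permuting the entries.

**(T4) Configuration spaces** (Blagojević & Ziegler, 2014, Theorems 3.13 and 1.2). The space $F(\mathbb R^d,K)$ equivariantly deformation retracts onto a finite free $\mathfrak S_K$-CW complex $\mathcal F(d,K)\subset F(\mathbb R^d,K)$ of dimension $(d-1)(K-1)$ with $K!$ vertices. If $d\ge2$ and $K$ is a prime power, there is no continuous equivariant map $F(\mathbb R^d,K)\to W^{\oplus(d-1)}\setminus\{0\}$.

**(T5) Homotopy theory.** We use three classical theorems.

1. (Borsuk.) A null-homotopic map from a closed subset of a metric space to a finite CW complex extends continuously to the whole space.
2. (Equivariant Whitehead theorem; tom Dieck, 1987, §II.2.) If an equivariant map $f$ is an ordinary homotopy equivalence, then composition with $f$ is a bijection on equivariant homotopy classes of maps from any free $\mathfrak S_K$-CW complex.
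3. (Hopf–Whitney.) If $T$ is $(k-1)$-connected, $k\ge2$, and $Y$ is a CW complex of dimension at most $k$, then pulling back the fundamental class gives a bijection $[Y,T]\to H^k(Y;\pi_kT)$.

**(T6) Vector bundles** (Milnor & Stasheff, 1974). The Thom space of a rank $k$ bundle over a finite CW complex is a $(k-1)$-connected finite CW complex. The zero section pulls the Thom class back to the Euler class, which modulo $2$ is the Stiefel–Whitney class $w_k$. If a section of a rank $k$ bundle over a space $U$ has zero set $E$, the Euler class comes from $H^k(U,U\setminus E)$. An oriented rank $k$ bundle over a $k$-dimensional CW complex has a nowhere-zero section if its integral Euler class vanishes.

## Appendix B. Full proofs

### B.1 Proof of Proposition 2

Fix $i$ and let $Q_\varphi=\cos^2\!\varphi\;P_i+\sin^2\!\varphi\;\bar P$ for $0\le\varphi\le\pi/2$. Since $Q_\varphi\ge P_i/k$, we have $\Delta_{P_i}\le k\Delta_{Q_\varphi}$. A sample from $Q_\varphi$ can be generated from $u$ coins of bias $\sin^2\varphi$, and the Hellinger affinity between two such coin sequences is $\cos^u(\varphi-\varphi')$. Hence

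$$\mathrm{TV}(Q_\varphi^u,Q_{\varphi'}^u)\le\sqrt{1-\cos^{2u}(\varphi-\varphi')}\le\sqrt u\,|\varphi-\varphi'|.$$

If $|\varphi-\varphi'|\le1/(2\sqrt u)$, the two sample laws have a common part of mass at least $1/2$. Integrating the triangle inequality through $\mathcal A_Z$ over this part gives $\Delta_{P_i}(\mathcal A^\star_{Q_\varphi},\mathcal A^\star_{Q_{\varphi'}})\le4k\varepsilon_u$. At most $5\sqrt u$ such steps lead from $P_i$ to $\bar P$, which proves the first claim.

For the second, take $r_0\le1/(20K)$ and work on a coordinate axis, giving every class mass $1/K$. Put $x_j=2jr$ for $0\le j\le5$. For $1\le j\le5$, let $P_j$ have one class uniform on $\{x_{j-1},x_j\}$ and the other classes at $20r,30r,\dots,10Kr$. Let $P_6$ have its classes at $0,10r,\dots,10(K-1)r$.

No clustering has error below $1/(4K)$ on all six. On $P_j$ with $j\le 5$, such an error forces $x_{j-1}$ and $x_j$ each to receive one common label for more than half of their marks. So $x_0$ and $x_5$ have the same majority label, whereas on $P_6$ they must have different ones. Applying this to $\mathcal A^\star_{\bar P}$ gives $120\sqrt u\,\varepsilon_u\ge\frac1{4K}-\frac1{20K}$. $\square$

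### B.2 Proof of Theorem 3

The clustering $c_Q$ makes sense for any distribution $Q$, and we take $\mathcal A_P^\star=c_P$. Note that $\rho_Q$ is a pseudometric.

*The groups are well defined.* We claim that

$$\phi_Q(x)>0\text{ and }\phi_Q(x')>0\ \Longrightarrow\ \rho_Q(x,x')\notin\big[\tfrac14,\,1-K^{-2}\big].\tag{4}$$

Suppose $\rho_Q(x,x')$ lies in this interval. If $\psi(\rho_Q(x,z))>0$, then $\rho_Q(x,z)<1/(4K^2)$, so $\rho_Q(x',z)\in[\frac3{16},1-\frac3{4K^2}]$. The convex function $\psi$ is at most $-1$ at both endpoints of this interval, and $\psi\le1$ on $[0,1]$. By symmetry, $\psi(\rho_Q(x,z))+\psi(\rho_Q(x',z))\le0$ for every $z$. Integrating proves (4).

By (4) and the triangle inequality, $\rho_Q<1/4$ is an equivalence relation on $\{\phi_Q>0\}$. Among any $K+1$ points, each output of $\mathcal B$ puts two together, so some pair has $\rho_Q\le1-1/\binom{K+1}2\le1-K^{-2}$. Hence there are at most $K$ groups.

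*Stability.* For any $P,Q,Q'$ we claim that

$$\Delta_P(c_Q,c_{Q'})\le\frac1\alpha\|\phi_Q-\phi_{Q'}\|_{L_1(P)}+\sqrt{8K}\,\|\rho_Q-\rho_{Q'}\|_{L_2(P\otimes P)}.\tag{5}$$

Match cluster $0$ with cluster $0$. The first term bounds the mass sent to $0$ by exactly one of the two clusterings.

For the points sent to $0$ by neither, form the table of masses $n_{ab}$ of group $a$ of $c_Q$ and group $b$ of $c_{Q'}$. Order its entries totally, by size. The entries that are largest in both their row and their column form a matching. The unmatched mass is at most $\sum_le_l$, where $l$ runs over the at most $2K$ rows and columns, and $e_l$ is the total of line $l$ minus its largest entry.

Now $e_l^2$ is at most the sum of the products of ordered pairs of distinct entries in line $l$. So $\sum_le_l^2$ is at most the probability that two independent points both lie in the table and are together in exactly one clustering. By (4), such a pair has $|\rho_Q-\rho_{Q'}|>1/2$, so this probability is at most $4\|\rho_Q-\rho_{Q'}\|_2^2$. The Cauchy–Schwarz inequality gives (5).

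For fixed points, $\rho_Q(x,x')$ is a statistic as in (T1), with $s=m$ and $R=1$. So is $\phi_Q(x)$, with $s=2m+1$, $R=4K^2$ and kernel

$$\mathbf 1[\mathcal B_V(x)=\mathcal B_V(z)]\,\big(1-4K^2\,\mathbf 1[\mathcal B_{V'}(x)\ne\mathcal B_{V'}(z)]\big).$$

Thus (5) gives (2) and (3) with constant $4K^2(2m+1)/\alpha+\sqrt{8K}\,m\le13K^2m/\alpha$.

*Accuracy.* Let $\varepsilon=\mathbb E\,\Delta_P(\mathcal B_V,y)$. Label each $\mathcal B_V$ optimally and put $e(x)=\mathbb P[\mathcal B_V(x)\ne y(x)]$. Then $\int e\,dP=\varepsilon$, and

$$\big|\rho_P(x,z)-\mathbf 1[y(x)\ne y(z)]\big|\le e(x)+e(z).$$

Since $\psi(0)=1$, $\psi(1)=0$ and $\psi$ is $5K^2$-Lipschitz on $[0,1]$, we get $\phi_P(x)\ge\alpha-5K^2(e(x)+\varepsilon)$. So cluster $0$ has mass at most $10K^2\varepsilon/\alpha$. Outside cluster $0$, the partitions $c_P$ and $y$ coincide on $\{e<1/8\}$, whose complement has mass at most $8\varepsilon\le K^2\varepsilon/\alpha$. $\square$

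### B.3 Aligning nearby clusterings

If $c$ has values in $[K]$ and all its $K$ clusters have $P$-mass at least $a$, then

$$D_P(c,\pi c)\ge2a\quad\text{for every }\pi\in\mathfrak S_K\setminus\{\mathrm{id}\}.\tag{6}$$

For a family $(P_\theta)$ we write $D_\theta$ and $\Delta_\theta$ for the distances under $P_\theta$.

**Lemma 9.** *Let $\theta\mapsto P_\theta$ be TV-continuous on a metric space $U$ with a finite open cover $(O_i)$, and let $c_i$ be clusterings with values in $[K]$. Suppose that all $K$ clusters of $c_i$ have $P_\theta$-mass at least $a>0$ for $\theta\in O_i$, and that $\Delta_\theta(c_i,c_j)<a/2$ for $\theta\in O_i\cap O_j$.*

*Call a family of permutations $(g_i)_{i:\,\theta\in O_i}$ an alignment at $\theta$ if $D_\theta(g_ic_i,g_jc_j)<a/2$ for all $i,j$. Then the alignments form a principal $\mathfrak S_K$-bundle $\tilde U\to U$ on which the $g_i$ are locally constant, and $D_\theta(g_ic_i,g_jc_j)=\Delta_\theta(c_i,c_j)$.*

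**Proof.** By (6), exactly one $\pi_{ij}(\theta)$ satisfies $D_\theta(c_i,\pi_{ij}c_j)<a/2$. It is the optimal permutation, and it is locally constant because the inequality is strict. Also $D_\theta(\pi_{ik}c_k,\pi_{ij}\pi_{jk}c_k)<3a/2$, so $\pi_{ik}=\pi_{ij}\pi_{jk}$ by (6). Over $O_i$, the alignments are therefore exactly the families $g_j=g\,\pi_{ij}(\theta)$ with $g\in\mathfrak S_K$. $\square$

### B.4 Proof of Theorem 4

Let $c_1,\dots,c_N$ be the outputs of $\mathcal B$, labeled in $[K]$. Partition $\mathcal X$ into nonempty measurable cells $X_1,\dots,X_M$ on which every $c_i$ is constant, and pick $z_l\in X_l$. Let $P_\circ$ be uniform on the points $z_l$.

Let $\mathcal Q$ be the space of $K$-clusterings that depend on $x$ only through its cell, with the metric $\Delta_\circ=\Delta_{P_\circ}$, after identifying clusterings at distance zero. On $\mathcal Q$ we have $\Delta_P\le M\Delta_\circ$ for every $P$.

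**Lemma 10.** *Every continuous map $f$ from a compact convex polytope $\Theta$ to $\mathcal Q$ is a uniform limit of Lipschitz maps.*

**Proof.** Let $c\in\mathcal Q$ have non-null clusters $1,\dots,k$, each of mass at least $a$, and let $0<s<a/4$. Label each $c'$ in the closed ball $B(c,s)$ with values in $[K]$ so that $D_\circ(c,c')\le s$. Let $H_t(c')$ equal $c$ when $\tau<t$, and $c'$ otherwise.

If $\pi$ is optimal between two such clusterings $c',c''$, then $D_\circ(c,\pi c)\le4s<a$, so $\pi$ fixes $1,\dots,k$. Therefore

$$\Delta_\circ(H_t(c'),H_{t'}(c''))\le\Delta_\circ(c',c'')+|t-t'|.$$

So $H$ is well defined, and is a Lipschitz contraction of the ball within itself.

Given $\eta>0$, cover the compact set $f(\Theta)$ by finitely many balls $B(c,s/2)$ of this kind with $s\le\eta/2$, and let $\eta'$ be a quarter of the least $s$. For each $c'\in f(\Theta)$, one of the contractible balls lies between $B(c',2\eta')$ and $B(c',\eta)$. Hence a Lipschitz map from the boundary of a simplex into $B(c',2\eta')$ extends to a Lipschitz map of the simplex into $B(c',\eta)$, by running the contraction on a collar.

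Set $\eta_{\dim\Theta}=\eta$ and $\eta_{j-1}=(\eta_j)'$. Triangulate $\Theta$ so that $f$ varies by at most $\eta_0$ on each simplex. Start with $f$ on the vertices and extend over the skeleta, mapping each $j$-simplex within $\eta_j$ of the value of $f$ at one of its vertices. This is possible because its boundary is mapped within $\eta_{j-1}+\eta_0\le2\eta_{j-1}$ of that value. The result is within $2\eta$ of $f$. It is Lipschitz on each simplex, hence on the convex set $\Theta$. $\square$

**Step 1: a finite-dimensional statistic.** For a distribution $Q$, let $\theta_Q=(\nu,q)$, where $\nu_i=\mathbb P_{V\sim Q^m}[\mathcal B_V=c_i]$ and $q_l=Q(X_l)$. This lies in a product $\Theta$ of two simplices. For $\theta=(\nu,q)\in\Theta$, let $P_\theta$ put mass $q_l$ on $z_l$.

Let $\Theta_0$ be the closure of $\{\theta_P:P\in\mathcal P\}$. Let $O_i$ be the open subset of $\Theta_0$ on which all $K$ clusters of $c_i$ have mass greater than $\alpha/2$ and $\sum_j\nu_j\Delta_\theta(c_i,c_j)<3\varepsilon$.

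For $P\in\mathcal P$, some $c_i$ is within $\varepsilon$ of $y_P$. Its cluster masses are at least $\alpha-\varepsilon$, and its sum above is at most $2\varepsilon$. These conditions are closed, so the $O_i$ cover $\Theta_0$. On $O_i\cap O_j$ we have $\Delta_\theta(c_i,c_j)<6\varepsilon\le\alpha/4$. Lemma 9, with $a=\alpha/2$, gives a bundle $\tilde\Theta_0\to\Theta_0$.

If $P\in\mathcal P$ and $\theta_P\in O_i$, then $\Delta_P(c_i,y_P)<4\varepsilon$. So one of the alignments at $\theta_P$ satisfies

$$D_P(g_jc_j,y_P)<10\varepsilon\quad\text{for all $j$ with }\theta_P\in O_j.\tag{7}$$

Let $J$ be the $N$-fold join of $\mathfrak S_K$. Its points are formal convex combinations $\sum_i\lambda_ig_i$, and $\mathfrak S_K$ acts freely by multiplying every $g_i$ on the left. A partition of unity $(\lambda_i)$ subordinate to $(O_i)$ gives an equivariant map $\tilde\Theta_0\to J$, namely $(\theta,(g_i))\mapsto\sum_i\lambda_i(\theta)g_i$. It induces a map $\chi:\Theta_0\to J/\mathfrak S_K$.

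**Step 2: a Thom space of clusterings.** Let $S^W=W\cup\{\infty\}$. Let $T$ be $(J\times S^W)/\mathfrak S_K$ with all points at infinity identified. This is the Thom space of the bundle $J\times_{\mathfrak S_K}W$. Write $z:J/\mathfrak S_K\to T$ for its zero section.

We define a continuous map $\Psi:T\to\mathcal Q$. Split $\tau$ into three independent uniform variables $\tau_1,\tau_2,\tau_3\in[0,1)$. Given $\sum_i\lambda_ig_i\in J$ and $w\in W$, use $\tau_1$ to draw an index $i$ with probability $\lambda_i$. Then label $(x,\tau)$ as follows.

- If $\tau_2\ge\|w\|$, the label is $g_i(c_i(x))$.
- If $\tau_2<\|w\|-1$, the label is $0$.
- Otherwise, use $\tau_3$ to draw $k$ with probability proportional to $\max\{w_{g_i(k)},0\}$. The label is $g_i(k)$.

Both draws cut $[0,1)$ into consecutive intervals, in the order of $i$ and of $k$ respectively.

If $\|w\|\le1$, label $0$ is unused. If $\|w\|\ge1$, every label $k$ with $w_k\le0$ is unused, and there is such a label because $w\in W$. So at most $K$ labels occur.

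The clustering varies continuously in $D_\circ$. This holds at $w=0$ as well, because the third case has probability at most $\|w\|$. Acting by $g\in\mathfrak S_K$ on both arguments only relabels the clustering by $g$. For $\|w\|\ge2$ it has a single cluster. It therefore defines a continuous map $\Psi:T\to\mathcal Q$. By (7),

$$\Delta_P\big(\Psi(z(\chi(\theta_P))),\,y_P\big)\le10\varepsilon\quad\text{for all }P\in\mathcal P.$$

**Step 3: from a null-homotopy to an algorithm.** Suppose $z\circ\chi$ is null-homotopic. By (T5.1) it extends to a map $\Theta\to T$. Compose with $\Psi$ and apply Lemma 10 to obtain a Lipschitz map $\tilde f:\Theta\to\mathcal Q$ within $\varepsilon/M$ of the composite. Define

$$\mathcal A_Z=\tilde f(\theta_{\hat P}),\qquad\mathcal A^\star_P=\tilde f(\theta_P),$$

where $\hat P$ is the empirical distribution of $Z$. Every coordinate of $\theta_Q$ is a statistic as in (T1), so (2) and (3) hold with one constant for all $P$. The error on $\mathcal P$ is at most $11\varepsilon$. Steps 1 to 3 are valid for every $K$.

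**Step 4: contracting the zero section.** Now suppose $K$ is not a prime power. By (T3) there are integers $a_j$ with $\sum_{j=1}^{K-1}a_j\binom Kj=1$.

For each nonempty proper $S\subset[K]$, let $w_S=\mathbf 1_S-\frac{|S|}K\mathbf 1\in W$. Let $R_S$ be the identity of $W$ if $a_{|S|}\ge0$, and the reflection in $w_S^\perp$ otherwise. The points $tw_S$, for integers $1\le t\le|a_{|S|}|$, are distinct and nonzero. Choose $s>0$ so that the closed balls of radius $s$ around them are disjoint and avoid $0$. Define $f:S^W\to S^W$ by

$$f(tw_S+v)=\frac{R_Sv}{s-\|v\|}\quad\text{for }\|v\|<s,$$

and $f=\infty$ elsewhere.

This map is continuous and equivariant. Counting the preimages of $0$ with signs shows that its degree is $\sum_ja_j\binom Kj=1$, so it is a homotopy equivalence. But $f(0)=f(\infty)=\infty$. By (T5.2), the constant maps $0$ and $\infty$ from $J$ to $S^W$ are joined by an equivariant homotopy $H$. Then $[j]\mapsto[j,H(j,t)]$ contracts $z$, and Step 3 applies. $\square$

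### B.5 Proof of Theorem 5

Put $\gamma=1/(16K)$. A *selection at scale $\zeta$* on a set $\mathcal N$ of distributions assigns to each $P\in\mathcal N$ a clustering $c_P$ with values in $[K]$ such that:

- $c_P=y_P$ if $P\in\mathcal S_d$;
- $\Delta_P(c_P,c_{P'})\le\gamma$ whenever $\mathrm{TV}(P,P')\le\zeta$.

**Lemma 11.** *If $(K,d)$ is obstructed, then for every $\zeta>0$ some finite set $\mathcal N$ admits no selection at scale $\zeta$. For $d=\infty$, its members are supported in a common finite-dimensional coordinate subspace.*

We may assume $\zeta\le\gamma/2$.

**Proof for $d<\infty$.** *A nonzero Euler class.* We first find a subgroup $\Gamma\le\mathfrak S_K$, a compact $\Gamma$-invariant set $F\subset F(\mathbb R^d,K)$ and $s\in\{1,2\}$ such that the bundle $F\times_\Gamma W^{\oplus s}$ has nonzero Euler class. The coefficients are $\mathbb Z/2$ if $s=1$ and $\mathbb Z$ if $s=2$.

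If $d\ge3$, take $F=\mathcal F(3,K)$, $\Gamma=\mathfrak S_K$ and $s=2$. The bundle is a complexification, hence oriented, and its rank equals the dimension of the base. Its Euler class is nonzero by (T4) and (T6).

If $d=2$ and $K$ is a power of two, the fact goes back to Fuks (1970), and we recall a standard proof. Index $[K]$ by the leaves of a complete binary tree. Give each of the $K-1$ internal nodes $v$ a unit vector $t_v\in\mathbb R^2$. Place each leaf at $\sum_v\pm3^{-\mathrm{depth}(v)}t_v$, summing over its ancestors, with the sign given by the branch taken. These configurations form a $(K-1)$-torus $F\subset F(\mathbb R^2,K)$. The automorphism group $\Gamma$ of the tree has order $2^{K-1}$ and acts freely on $F$. The first coordinates of the leaves define an equivariant map $F\to W$, which is an invertible linear image of the first coordinates of the $t_v$. It has $2^{K-1}$ zeros, all transversal, forming one orbit. So $w_{K-1}\ne0$ on the closed manifold $F/\Gamma$, and we take $s=1$.

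*A cone of distributions.* Scale $F$ so that all its points lie in the ball of radius $1/2$, and take $r_0(K)$ so small that the points of each configuration are at least $10r_0$ apart. For $v\in F$, let $P_v\in\mathcal S_d$ be uniform on the union of the balls $B(v_k,r)$, and let $y_v$ give label $k$ to the $k$-th ball.

Let $P_0$ be uniform on $\mathcal X_d$. The distributions $(1-t)P_v+tP_0$ form a TV-continuous family $(P_\theta)$ indexed by the cone $C$ over $F/\Gamma$. Choose finitely many $\theta_i$ such that the open sets

$$O_i=\{\theta\in C:\mathrm{TV}(P_\theta,P_{\theta_i})<\zeta/2\}$$

cover $C$, and those with $\theta_i$ in the base cover the base. Let $\mathcal N=\{P_{\theta_i}\}$, and suppose it has a selection $(c_i)$.

For $\theta\in O_i\cap O_j$ we have $\Delta_\theta(c_i,c_j)<\gamma+\zeta/2<2\gamma$. If $\theta=[v]$ and $\theta_i$ lie in the base and $\theta\in O_i$, then $y_v$ and $c_i$ induce the same partition on the intersection of the two supports, so $\Delta_\theta(y_v,c_i)<\zeta/2$. Hence

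$$\Delta_{[v]}(y_v,c_j)<2\gamma\quad\text{whenever }[v]\in O_j.\tag{8}$$

*The balanced region.* Let $\mu_i(\theta)\in\mathbb R^K$ be the vector of cluster masses of $c_i$ under $P_\theta$. With a partition of unity $(\lambda_i)$ subordinate to $(O_i)$, put

$$h(\theta)=\sum_i\lambda_i(\theta)\min_k\mu_i(\theta)_k,\qquad U=\{h>12\gamma\}.$$

Recall that $1/K=16\gamma$. By (8), $h>14\gamma$ on the base, so the base lies in the open set $U$. On $U\cap O_i$, every cluster of $c_i$ has mass greater than $10\gamma$. Lemma 9, with $a=8\gamma$, gives a bundle $\tilde U\to U$. Let $\xi=\tilde U\times_{\mathfrak S_K}W^{\oplus s}$.

For $v\in F$, (6) and (8) give unique permutations $g_j$ with $D_{[v]}(g_jc_j,y_v)<2\gamma$. They form an alignment that depends continuously and $\Gamma$-equivariantly on $v$. So $\xi$ restricts to $F\times_\Gamma W^{\oplus s}$ on the base, and its Euler class is nonzero.

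On the other hand, consider the equivariant map

$$\tilde U\to W,\qquad(\theta,(g_i))\mapsto\sum_i\lambda_i(\theta)\,g_i\mu_i(\theta)-\tfrac1K\mathbf 1.$$

Repeated $s$ times, it defines a section of $\xi$. Let $E$ be its zero set. The vectors $g_i\mu_i(\theta)$ differ by less than $2\gamma$ in each coordinate, so $h\ge14\gamma$ on $E$. Thus $E$ is a closed subset of the compact set $\{h\ge14\gamma\}\subset U$, and so it is closed in $C$.

Let $k=s(K-1)$. By (T6) and excision, the Euler class of $\xi$ comes from

$$H^k(U,U\setminus E)\cong H^k(C,C\setminus E).$$

It is therefore the restriction of a class in $H^k(C)$. This group is zero because $C$ is a cone, a contradiction. $\square$

**Proof for $d=\infty$.** We use a Ramsey argument of the kind familiar from shift graphs.

*Shift blocks.* Fix integers $R\ge1/\zeta$ and $M\ge2R/r^2$. For $p\ge2$ and a set of positive integers $I=\{i_1<i_2<\cdots\}$ of size $p(R+M-1)$, define unit vectors

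$$x_a(I)=M^{-1/2}\sum_{j=0}^{M-1}e_{i_{a+jp}},\qquad1\le a\le pR,\tag{9}$$

where $(e_i)$ is the standard basis. Put $x_a(I)$ in class $a\bmod p$. Vectors in the same class are within $\sqrt{2R/M}\le r$ of each other, and vectors in different classes are orthogonal.

A *shift* $I^+$ of $I$ deletes its least element and adds a new greatest element. Then $x_a(I^+)=x_{a+1}(I)$ for $a<pR$. So a shift replaces one vector and renames the classes cyclically.

Take $p=K$. Let $P_I\in\mathcal S_\infty$ be uniform on the vectors (9), with labeled classes $y_I$. For the $K$-cycle $\sigma:k\mapsto k+1$,

$$\mathrm{TV}(P_I,P_{I^+})\le\zeta,\qquad D_{P_I}(y_I,\sigma y_{I^+})\le\zeta.\tag{10}$$

Let $P_0$ be the point mass at the origin, and let $P_{I,t}=(1-t/R)P_I+(t/R)P_0$ for $t=0,\dots,R$. Let $\mathcal N$ consist of all $P_{I,t}$ with $I\subset[d_0]$, where $d_0$ is chosen below. Suppose $\mathcal N$ has a selection.

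*A finite coloring.* Set $c_{I,0}=y_I$. Label the clustering $c_{I,t+1}$ selected for $P_{I,t+1}$ so that $D_{P_{I,t}}(c_{I,t},c_{I,t+1})\le\gamma$. At the end, $c_{I,R}=\pi_Ic_{P_0}$ for some permutation $\pi_I$.

Partition the probability simplex into finitely many pieces of $\ell_1$-diameter at most $\gamma$. Color $I$ by $\pi_I$ together with, for each $t$, the piece containing the mass vector of $c_{I,t}$ under $P_{I,t}$. The number of colors does not depend on $d_0$. By Ramsey's theorem, if $d_0$ is large enough, some $I$ and one of its shifts $I^+$ have the same color.

*Transporting the cycle.* We show by induction on $t$ that

$$D_{P_{I,t}}(c_{I,t},\sigma c_{I^+,t})\le\gamma.\tag{11}$$

For $t=0$ this follows from (10). Assume it for $t$, and let $\mu,\mu'$ be the mass vectors for $(I,t)$ and $(I^+,t)$. Then $\|\mu-\sigma\mu'\|_1\le2(\gamma+\zeta)\le3\gamma$, and $\|\mu-\mu'\|_1\le\gamma$ because the colors agree. So $\|\mu-\sigma\mu\|_1\le4\gamma$. Since $\sigma$ is a $K$-cycle, the entries of $\mu$ differ by at most $2\gamma$, and all are at least $14\gamma$.

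Write $P=P_{I,t+1}$, $c=c_{I,t+1}$ and $c'=c_{I^+,t+1}$. Every cluster of $c$ has $P$-mass at least $14\gamma-\gamma-\zeta\ge12\gamma$. Passing through the two clusterings at time $t$ gives $D_P(c,\sigma c')\le3\gamma+4\zeta\le5\gamma$. The selection property gives a permutation $\pi$ with $D_P(c,\pi c')\le\gamma$. Then $D_P(c,\sigma\pi^{-1}c)\le6\gamma$, so $\pi=\sigma$ by (6). This proves (11).

At $t=R$ we have $c_{I,R}=c_{I^+,R}$, and $\sigma$ has no fixed point. The left side of (11) then equals $1$, a contradiction. $\square$

**Proof of Theorem 5.** (a) Suppose the conclusion fails. Then for every $P$ there is a clustering $c_P$ with $\mathbb E\,\Delta_P(\mathcal A_Z,c_P)\le\gamma/3$. We take $y_P$ if $P\in\mathcal S_d$, and a suitable realization of $\mathcal A_{Z'}$ otherwise. If $\mathrm{TV}(P,P')\le\zeta=\gamma/(3(u+1))$, then

$$\Delta_P(c_P,c_{P'})\le\mathbb E_{P^u}\Delta_P(\mathcal A_Z,c_P)+\mathbb E_{P^u}\Delta_P(\mathcal A_Z,c_{P'})\le\tfrac{2\gamma}3+(u+1)\zeta=\gamma.$$

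This contradicts Lemma 11. Since $\zeta$ depends only on $K$ and $u$, the set $\mathcal N$ built for $d=\infty$ gives the same contradiction in every dimension $d\ge d_0$. This proves the last sentence of the theorem.

(b) Suppose (2) holds, and take $\mathcal N$ from Lemma 11 with $\zeta=\gamma/(16L+4)$. Build samples $(Z_P)_{P\in\mathcal N}$ from $u$ independent copies of the coupling (T2). As $u\to\infty$ along accurate sizes, the following hold with probability tending to one.

- By the law of large numbers, $Z_P$ and $Z_{P'}$ differ in at most $4\zeta u$ positions whenever $\mathrm{TV}(P,P')\le\zeta$.
- By McDiarmid's inequality, $\Delta_P(\mathcal A_{Z_P},y_P)\le3\gamma/8$ for all $P\in\mathcal N\cap\mathcal S_d$.

Fix such an outcome. Put $c_P=y_P$ on $\mathcal S_d$, and $c_P=\mathcal A_{Z_P}$ elsewhere. For $\mathrm{TV}(P,P')\le\zeta$ we get $\Delta_P(c_P,c_{P'})\le3\gamma/4+4\zeta L+\zeta=\gamma$. This again contradicts Lemma 11. $\square$

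### B.6 Proof of Theorem 6

*Lower bound.* A stable algorithm with $K$ clusters and limit error at most $1/(96K)$ is accurate for all large $u$. Its outputs on independent samples are within $2L/\sqrt u$ of each other in expectation. If $(K,d)$ is obstructed, this contradicts Theorem 5(a).

*A base method.* Scan $m$ sample points and keep each one that is more than $4r$ from those already kept, stopping at $K$ points. If $d<\infty$, round the kept points to a fixed finite $r$-net. Return their Voronoi partition.

Let $P\in\mathcal S_d$. If every class is sampled, each point of the support is within $3r$ of its own representative and at least $7r$ from the others. The expected error is therefore at most $Ke^{-\alpha m}$. Theorem 3 now gives $G^*\le K+1$ in all cases, with the constant announced in Section 3.3. Theorem 4 gives $G^*=K$ when $d<\infty$ and $K$ is not a prime power.

*The line and the plane.* Let $d=1$, or let $d=2$ with $K$ not a power of two. Run Steps 1 and 2 of Appendix B.4 with this base method, with cells of diameter at most $r$, and with $\varepsilon\le\alpha r/40$. By Step 3 it suffices to show that $z\circ\chi$ is null-homotopic.

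For $(\theta,(g_i))\in\tilde\Theta_0$, define the cluster centers

$$b_k=\sum_i\lambda_i(\theta)\;\mathbb E_{x\sim P_\theta}\big[x\mid g_ic_i(x)=k\big],\qquad k\in[K].$$

At $\theta_P$, with the alignment (7), at most a fraction $20\varepsilon/\alpha$ of each cluster $k$ lies outside class $k$. So $b_k$ is within $2r+40\varepsilon/\alpha\le3r$ of the center of class $k$, and the $b_k$ are pairwise at least $4r$ apart. By equivariance and continuity this separation holds on all of $\tilde\Theta_0$. Using (T4), we obtain an equivariant map $\tilde\Theta_0\to\mathcal F(d,K)$.

The compact free complex $\mathcal F(d,K)$ maps equivariantly to a finite join $J'$ of copies of $\mathfrak S_K$. In Step 2, append to the list $c_1,\dots,c_N$ one copy of $c_1$ for each factor of $J'$, with weight zero in $\chi$. This replaces $J$ by the connected join $J*J'$ and does not change $\Psi\circ z\circ\chi$. The two equivariant maps from $\tilde\Theta_0$, into $J$ and into $J'$, are homotopic along the segments of the join. Thus $z\circ\chi$ factors, up to homotopy, through the map

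$$Y=\mathcal F(d,K)/\mathfrak S_K\longrightarrow(J*J')/\mathfrak S_K\xrightarrow{\;z\;}T.$$

If $d=1$, then $Y$ is a point and we are done.

If $d=2$, then $\dim Y=K-1\ge2$ and $T$ is $(K-2)$-connected. Its base is connected, and its bundle is non-orientable because a transposition reverses the orientation of $W$. The Hurewicz theorem and the Thom isomorphism with twisted coefficients give $\pi_{K-1}T=H_{K-1}(T;\mathbb Z)=\mathbb Z/2$. The fundamental class of $T$ is thus the Thom class modulo $2$. By (T5.3), the map $Y\to T$ is null-homotopic if the class $w_{K-1}$ of $\mathcal F(2,K)\times_{\mathfrak S_K}W$ vanishes.

By (T3), some $\binom Kj$ with $0<j<K$ is odd. The covering $\mathcal F(2,K)/(\mathfrak S_j\times\mathfrak S_{K-j})\to Y$ has odd degree, so by the transfer it is injective on cohomology modulo $2$. On this covering, the fixed vector $\mathbf 1_{[j]}-\frac jK\mathbf 1$ gives a nowhere-zero section. Hence $w_{K-1}=0$.

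*Removing the marks.* Let $d<\infty$, and let $P_0$ be uniform on $\mathcal X_d$. The lower bound uses only distributions with density at most $r^{-d}$ relative to $P_0$, so it remains valid.

With the base method above, both constructions depend on $x$ only through finitely many cells $X_l$, which we take of diameter at most $r$. Replace the mark by a function $\tau(x)$ that is uniform on $[0,1)$ under $P_0$ conditioned on each non-null cell. This leaves $\Delta_{P_0}$ unchanged. For $P$ with density at most $\beta$, we have $\Delta_P\le\beta\Delta_{P_0}$. The stability proofs in Appendices B.2 and B.4 hold whichever distribution is used to measure the distance. So the unmarked algorithm is stable with constant $\beta L$.

Finally, let such a $P$ lie in $\mathcal S_d$, and let the marked limit have error at most $\varepsilon$. Each cell meets at most one class. If $f_l$ is the fraction of marks misclassified in cell $l$, then $\sum_lP(X_l)f_l\le\varepsilon$. The error after the replacement is at most

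$$\sum_l\min\{P(X_l),\,\beta P_0(X_l)f_l\}\le\sum_l\sqrt{\beta P_0(X_l)\,P(X_l)f_l}\le\sqrt{\beta\varepsilon},$$

which can be made arbitrarily small. $\square$

### B.7 Proof of Theorem 7

For fixed $K$, there are finitely many choices of $\kappa$, of the primes, and of $G<\sum_jp_j$. Fix one, and suppose that such algorithms exist for arbitrarily small $\eta$.

For a given $\eta$, choose $u$ with $L/\sqrt u\le\eta$, and put $\zeta=\eta/(u+1)$. As in the proof of Theorem 5(a), $\mathrm{TV}(P,P')\le\zeta$ implies $\Delta_P(\mathcal A^\star_P,\mathcal A^\star_{P'})\le3\eta$.

Split an index set $I\subset\{K+1,K+2,\dots\}$ of suitable size into $b$ consecutive blocks. Use (9) on block $j$ to create $p_j$ classes, and place the remaining classes at $e_1,e_2,\dots$. Giving each class mass $1/K$, spread uniformly over its points, defines $P_I\in\mathcal S_\infty$. Let $\Xi_I$ be the $G\times K$ matrix of joint masses of limit clusters and classes. Color $I$ by $\Xi_I$, using finitely many pieces of $\ell_1$-diameter at most $\eta$.

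By Ramsey's theorem there is an infinite homogeneous set. Choose $I$ inside it, leaving one unused element after each block. Shifting block $j$ onto that element preserves the color, moves $P_I$ by at most $\zeta$, and renames the classes of that block by a cycle $\sigma_j$. Hence permuting the columns of $\Xi_I$ by $\sigma_j$ gives a matrix within $2(3\eta+2\zeta)+\eta\le11\eta$, in $\ell_1$, of a row permutation of $\Xi_I$.

Let $\eta\to0$ and pass to a limit matrix $\Xi$. Its columns sum to $1/K$, and each row has at most $\kappa$ nonzero entries. Its set of rows is invariant under the group $\prod_j\mathbb Z/p_j$ generated by the $\sigma_j$.

If a row is nonzero on block $j$, it is not constant there, because $p_j>\kappa$. Since $p_j$ is prime, the cyclic shifts of that part of the row are all distinct. A row that meets the blocks in a nonempty set $S$ therefore has an orbit of size $\prod_{j\in S}p_j\ge\sum_{j\in S}p_j$. Every block is met by some row, so $G\ge\sum_jp_j$, a contradiction.

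By Bertrand's postulate there are primes $p\in(\kappa,2\kappa]$ and $p'\in(2\kappa,4\kappa]$. Using copies of $p$ gives $G\ge p\lfloor K/p\rfloor>K-2\kappa$. Every integer $K\ge pp'$ is a sum of copies of $p$ and $p'$, which gives $G\ge K$ for $K\ge8\kappa^2$. $\square$
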